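# FORMULAE OF ITERATED BICONJUGATE FUNCTIONS: A GAP IN THE JAMES SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passage from a proper convex lower semicontinuous function to its biconjugate can be repeated along the transfinite sequence of biduals of a Banach space. We ask at which orders the formula for the biconjugate of a sum can fail for the first time in a given space. For the James space we answer this for all countable ordinals: the possible orders are the positive integers and the successor ordinals from $\omega^2+2$ on. Each of them except $1$ is attained under the closedness-type regularity condition. We also exhibit a nonreflexive space in which validity at all finite orders implies validity at all ordinals. Both results rest on a formula that expresses biconjugates of infinite order through those of finite order.

*Mathematics Subject Classification:* 46B10, 46N10, 49N15.

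*Key words and phrases:* Conjugate functions, Regularity conditions, Transfinite duals, James space.

## 1. Introduction

On a nonreflexive Banach space, biconjugation need not respect the usual operations with convex functions. Interiority-type conditions under which it does were found by Fitzpatrick and Simons [6], Boţ and Wanka [3] and Zălinescu [11]. Boţ and Grad [2] added closedness-type conditions. By [2, Theorem 2.8], two proper convex lower semicontinuous functions with intersecting domains satisfy $(f+g)^{**}=f^{**}+g^{**}$ whenever

$$(RC)\qquad \operatorname{epi}(f^*)+\operatorname{epi}(g^*)\ \text{ is } w^*\text{-closed}.$$

Recent formulae for countable suprema are due to Correa, Hantoute and López [5].

These results concern a single passage to the bidual. Write $f_\alpha$ for the outcome of $\alpha$ such passages, so that $f_1=f^{**}$ and $f_2$ is the fourth conjugate. Let $\rho(f,g)$ be the least ordinal $\alpha$, if there is one, at which

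$$(F_\alpha)\qquad (f+g)_\alpha=f_\alpha+g_\alpha$$

fails. Which values does $\rho$ take in a given space?

For another transfinite process, that of weak* derived sets of convex sets, Ostrovskii [9] showed that every countable successor ordinal occurs in the dual of every nonreflexive space. The answer here is quite different. We prove that the countable values of $\rho$ in the James space $J$ are exactly

$$1,2,3,\dots\qquad\text{and}\qquad\text{the successor ordinals }\alpha\ge\omega^2+2.$$

Thus a formula valid at all finite orders remains valid up to $\omega^2+1$, but it may fail at the next step. In a close relative $V$ of $J$ the only values are $1,2,3,\dots$.

The Banach space background is classical. The norms we use belong to the class studied by Brunel and Sucheston [4]. The description of the transfinite duals of $J$ up to $\omega^2$, and their relation to the James function space, are due to Bellenot [1]. The density of the interval functionals and the presence of $c_0$ in that function space go back to Lindenstrauss and Stegall [8]. Up to isomorphism, $V$ is one of the interpolation spaces studied by Pisier and Xu [10]. We prove the versions of these facts that we need, and quote only James's theorem $\dim(J^{**}/J)=1$ [7].

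All spaces are real. Denote by $\Gamma(X)$ the set of proper convex lower semicontinuous functions on the Banach space $X$. The indicator, support and distance functions of a set $K$ are $\delta_K$, $\sigma_K$ and $d_K=d(\cdot,K)$.

Put $X_0=X$ and $X_{\alpha+1}=(X_\alpha)^{**}\supseteq X_\alpha$. For a limit ordinal $\lambda$, let $X_\lambda$ be the completion of $\bigcup_{\alpha<\lambda}X_\alpha$. By taking second adjoints and continuous extensions, a bounded operator $T:X\to Y$ extends to an operator $X_\alpha\to Y_\alpha$, again denoted by $T$.

For a nonempty closed convex set $K=K_0\subseteq X$, let $K_{\alpha+1}$ be the weak* closure of $K_\alpha$ in $X_{\alpha+1}$, and let $K_\lambda$ be the norm closure of $\bigcup_{\alpha<\lambda}K_\alpha$. For $f\in\Gamma(X)$, the *biconjugate of order $\alpha$* is defined by $\operatorname{epi}(f_\alpha)=(\operatorname{epi}f)_\alpha$. Then $f_\alpha\in\Gamma(X_\alpha)$ and $f_{\alpha+1}=(f_\alpha)^{**}$. These constructions respect finite products and closed subspaces, and $(K_\alpha)_\beta=K_{\alpha+\beta}$. Whenever $(F_\alpha)$ is considered, we assume that $f,g\in\Gamma(X)$ and $\operatorname{dom}(f)\cap\operatorname{dom}(g)\ne\emptyset$.

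**Lemma 1.1.** *Let $K,K'$ be nonempty closed convex sets, $g,h$ convex Lipschitz functions and $T$ a bounded operator.*

(a) *The function $g_\alpha$ extends $g_\beta$ for $\beta\le\alpha$, and it has the same Lipschitz constant and infimum as $g$. On convex Lipschitz functions, $g\mapsto g_\alpha$ preserves inequalities and commutes with positive linear combinations, finite maxima and composition with continuous affine maps. Moreover, $(d_K)_\alpha=d_{K_\alpha}$.*

(b) *If $g\le h$ on $K$, then $g_\alpha\le h_\alpha$ on $K_\alpha$.*

(c) *If $K,K'$ are bounded and $\alpha$ is a successor, then $K_\alpha$ is weak\* compact, $(\overline{TK})_\alpha=TK_\alpha$ and $(\overline{\operatorname{co}}(K\cup K'))_\alpha=\operatorname{co}(K_\alpha\cup K'_\alpha)$.*

*Proof.* For one biconjugation the assertions in (a) are standard; for the calculus rules see [2, Theorems 2.6 and 2.8] and [6, Theorem 6]. They pass to limit ordinals by continuity. For (b), apply (a) to the inequality $g\le h+c\,d_K$, which holds everywhere for large $c$. The identities in (c), with closures on the right-hand sides, follow for all $\alpha$ by induction. At a successor the closures are superfluous by weak* compactness. ∎

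In particular $K_\alpha\cap X_\beta=K_\beta$ for $\beta\le\alpha$, so $(F_\alpha)$ implies $(F_\beta)$. Also, isomorphic embeddings extend to isomorphic embeddings. The inequality $(f+g)_\alpha\ge f_\alpha+g_\alpha$ always holds, by induction and lower semicontinuity.

**Lemma 1.2.** *If $\rho(f,g)$ exists, it is a successor ordinal.*

*Proof.* Let $\lambda$ be a limit ordinal and assume $(F_\alpha)$ for all $\alpha<\lambda$. On $Y=X\times\mathbb R^2$ put
$$h(x,r,s)=d_{\operatorname{epi}f}(x,r)+d_{\operatorname{epi}g}(x,s).$$
Let $z=(x,r,s)\in Y_\lambda$ satisfy $f_\lambda(x)\le r$ and $g_\lambda(x)\le s$. Given $\varepsilon>0$, choose $\alpha<\lambda$ and $y\in Y_\alpha$ with $\|z-y\|\le\varepsilon$.

The extension to $Y_\lambda$ of $q=h_\alpha+\max\{\|\cdot-y\|-\varepsilon,0\}$ vanishes at $z$, so $\inf q=0$. Being coercive and weak* lower semicontinuous, $q^{**}$ has a zero $z'=(x',r',s')$. Then $\|z'-z\|\le2\varepsilon$, and $(F_{\alpha+1})$ gives $(f+g)_{\alpha+1}(x')\le r'+s'$. Letting $\varepsilon\to0$ we obtain $(f+g)_\lambda(x)\le r+s$. ∎

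A *chain* is a decreasing sequence $(K^n)$ of bounded closed convex sets with nonempty intersection $K$. Its *order* is the least successor $\alpha$, if there is one, with $\bigcap_nK^n_\alpha\ne K_\alpha$. For chains $(K^n)$, $(M^n)$ and a successor $\beta$, weak* compactness gives

$$d(x,K^n_\beta)\uparrow d\Big(x,\bigcap_nK^n_\beta\Big),\qquad \bigcap_n\operatorname{co}(K^n_\beta\cup M^n_\beta)=\operatorname{co}\Big(\bigcap_nK^n_\beta\cup\bigcap_nM^n_\beta\Big).\tag{1}$$

**Lemma 1.3.** *Let $S\subseteq X\times Y$ be a bounded convex set on which $\|x\|^2\le c\|y\|$ for some $c>0$. Let $(K^n)$ and $(M^n)$ be chains in $X$ and $Y$ such that $K^n$ lies in the closure of the projection of $S\cap(X\times M^n)$ on $X$. If $\beta$ is a successor and $\bigcap_nM^n_\beta=\{0\}$, then $\bigcap_nK^n_\beta=\{0\}$.*

*Proof.* We may take $S$ closed. Let $x\in\bigcap_nK^n_\beta$. By Lemma 1.1(c) there are $y^n\in M^n_\beta$ with $(x,y^n)\in S_\beta$. They converge weak* to $0$, so $(x,0)\in S_\beta$. For every $\varepsilon>0$ the inequality $\|x\|\le\varepsilon+c\|y\|/\varepsilon$ holds on $S$, hence on $S_\beta$. Thus $x=0$. ∎

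## 2. A Reduction to Biconjugates of Finite Order

### 2.1. Spaces of James type and their biduals

For a nonempty linearly ordered set $L$, let $c_{00}(L)$ be the span of the unit vectors $e_t$, $t\in L$. An *interval* is any order-convex subset $I$, and the corresponding *interval functional* is $x\mapsto x(I)=\sum_{t\in I}x(t)$. A nondecreasing map $\theta:L\to L'$ induces a linear map $\theta_\#$ by $\theta_\#e_t=e_{\theta(t)}$.

Consider a norm on $c_{00}(\mathbb N)$ for which all the maps $\theta_\#$ are contractions. The norm of $\sum a_ie_{t_i}$ with $t_1<\dots<t_k$ does not depend on the $t_i$. We therefore get a norm on every $c_{00}(L)$, with completion $E(L)$. All the maps $\theta_\#:E(L)\to E(L')$ are contractions. Mapping $L$ into a three-point set shows that the interval functionals are uniformly bounded.

We say that $E=E(\mathbb N)$ is *of James type* if, for every $L$, the interval functionals span a norm dense subspace of $E(L)^*$. We assume this in Subsections 2.1 and 2.2.

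Let $\mathcal P$ be a finite partition of $L$ into intervals, with a point $t_I$ chosen in each $I\in\mathcal P$. For $y\in E(L)^{**}$ put $y_{\mathcal P}=\sum_{I\in\mathcal P}y(I)e_{t_I}$. This vector has the form $\theta_\#^{**}y$, so $\|y_{\mathcal P}\|\le\|y\|$. It agrees with $y$ on any given interval once $\mathcal P$ is fine enough. Hence, along refinement,

$$y_{\mathcal P}\xrightarrow{w^*}y,\qquad \|y_{\mathcal P}\|\to\|y\|.\tag{2}$$

We enlarge $L$ to an ordered set $L^+$ by inserting a new point directly after each nonempty initial segment without a maximum, and a new point directly before each nonempty final segment without a minimum. If one cut receives both points, the former comes first.

Each new point $t$ corresponds to a monotone net $(e_s)$, along which every interval functional is eventually constant. Denote the weak* limit of this net by $e_t\in E(L)^{**}$.

Let $\Omega$ be the set of all initial segments of $L$, ordered by inclusion. Then
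$$t\mapsto\{A\in\Omega:e_t(A)=1\}\tag{3}$$
is a decreasing bijection from $L^+$ onto the nonempty proper final segments of $\Omega$. Indeed, if such a final segment has a least member $B$, it comes from $\max B$ or from the new point after $B$. Otherwise it comes from the new point before $L\setminus B$, where $B$ is the intersection of its members.

In particular, fine partitions of $L$ separate any finitely many points of $L^+$, in the correct order. By (2), $E(L^+)$ is isometrically a subspace of $E(L)^{**}$.

Put $L_0=\mathbb N$, $L_{\alpha+1}=(L_\alpha)^+$ and $L_\lambda=\bigcup_{\alpha<\lambda}L_\alpha$. Under the hypothesis

$$(H_\alpha)\qquad E(L_\beta)^{**}=E(L_{\beta+1})\quad\text{for all }\beta<\alpha,$$

one has $E_\beta=E(L_\beta)$ for all $\beta\le\alpha$.

Given an ordered set $Q$ and a nonempty set $G\subseteq c_{00}(Q)$, let $G[L]$ be the closed convex hull in $E(L)$ of the vectors $\theta_\#x$, where $x\in G$ and $\theta:Q\to L$ is nondecreasing. Nondecreasing maps $L\to L'$ send $G[L]$ into $G[L']$.

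**Lemma 2.1.** *Under $(H_\alpha)$ one has $G[\mathbb N]_\alpha=G[L_\alpha]$.*

*Proof.* Limit steps are immediate, since the generators are finitely supported. It remains to show that $G[L]_1=G[L^+]$ when $E(L)^{**}=E(L^+)$.

If $z$ is a generator of $G[L^+]$, then $z_{\mathcal P}\in G[L]$, so $z\in G[L]_1$ by (2).

Conversely, take $y\in G[L]_1$ and $z\in c_{00}(L^+)$. A partition separating the support of $z$ yields a finite ordered set $F$ and nondecreasing maps $\pi:L\to F$ and $\kappa:F\to L^+$ with $\kappa_\#\pi_\#^{**}z=z$. Since $E(F)$ is finite dimensional, $\pi_\#^{**}y\in G[F]$. So $\kappa_\#\pi_\#^{**}y$ belongs to $G[L^+]$. It lies within $2\|y-z\|$ of $y$, and this can be made arbitrarily small. ∎

### 2.2. The biconjugates of infinite order of a general convex function

For finite $k$ one has $L_k=\mathbb N\cup\{p_k<\dots<p_1\}$, where $p_i$ is the point inserted after $\mathbb N$ at step $i$. Call a nondecreasing map $\theta:L_\beta\to L_\gamma$ *admissible* if it fixes $\mathbb N$ pointwise and maps $L_\beta\setminus\mathbb N$ into $L_\gamma\setminus\mathbb N$.

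For finite $k$, an admissible $\theta:L_\beta\to L_k$ has an admissible extension $\theta^+:L_{\beta+1}\to L_{k+1}$. It sends the new point after $\mathbb N$ to $p_{k+1}$, and every other new point to the eventual value of $\theta$ along the corresponding net. By weak* continuity, $\theta_\#^{**}=\theta^+_\#$ on $E(L_{\beta+1})$.

**Lemma 2.2.** *Assume $(H_\omega)$. Let $g$ be convex and Lipschitz on $E$, and let $\theta:L_k\to L_l$ be admissible, with $k,l$ finite. Then $g_l\circ\theta_\#\le g_k$, with equality if $\theta$ is injective.*

*Proof.* Equality holds for the inclusion $L_k\to L_{k+1}$.

Next consider the map $L_{k+2}\to L_{k+1}$ that sends $p_{k+2}$ to $p_{k+1}$ and fixes the other points. It induces the canonical projection $E_{k+2}\to E_{k+1}$, given by restriction to $(E_k)^*$. The inequality holds for this map because
$$g_{k+2}(y)\ge\sup_{\varphi\in(E_k)^*}\{\langle y,\varphi\rangle-(g_k)^*(\varphi)\}.$$

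By Lemma 1.1(a), both the equality and the inequality pass from $\theta$ to $\theta^+$. Hence equality holds for each map that skips one $p_i$, and the inequality holds for each map that merges two consecutive $p_i$. Every admissible map is a composition of such maps, and an injective one needs only the first kind. ∎

**Theorem 2.1.** *Let $E$ be of James type and satisfy $(H_\alpha)$, where $\alpha\ge\omega$. For all $f\in\Gamma(E)$ and $y\in E_{\alpha+1}$ one has*
$$f_{\alpha+1}(y)=\sup\big\{f_{k+1}(\pi_\#^{**}y):\ k\in\mathbb N,\ \pi:L_\alpha\to L_k\text{ admissible}\big\}.\tag{4}$$

*Proof.* Let first $g$ be convex and Lipschitz. We show by induction on $\beta\le\alpha$ that
$$g_\beta\circ\iota_\#=g_l\quad\text{for all finite }l\text{ and all injective admissible }\iota:L_l\to L_\beta.\tag{5}$$
For finite $\beta$ this is Lemma 2.2. At a limit ordinal the range of $\iota$ lies in an earlier set, so there is nothing to prove.

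Assume (5) for an infinite $\beta\le\alpha$, and let $\pi:L_\beta\to L_k$ be admissible. Every $x\in c_{00}(L_\beta)$ has the form $\iota_\#z$ with $\iota$ as in (5). By Lemma 2.2,
$$g_k(\pi_\#x)=g_k((\pi\iota)_\#z)\le g_l(z)=g_\beta(x).$$
Thus $g_k\circ\pi_\#\le g_\beta$, and therefore $g_{k+1}\circ\pi_\#^{**}\le g_{\beta+1}$.

The surjective admissible maps $\pi$ correspond to the finite partitions of $L_\beta\setminus\mathbb N$ into intervals, and we direct them by refinement. Choose an admissible right inverse $\kappa$ for each of them. For any interval $I$ one has $(\kappa\pi)^{-1}(I)=I$ eventually. So, for $y\in E_{\beta+1}$, the bounded net $\kappa_\#^{**}\pi_\#^{**}y$ converges weak* to $y$.

Biconjugating (5) gives $g_{\beta+1}\circ\kappa_\#^{**}=g_{k+1}$. Weak* lower semicontinuity now yields $g_{\beta+1}(y)\le\liminf_\pi g_{k+1}(\pi_\#^{**}y)$. Consequently
$$g_{\beta+1}(y)=\lim_\pi g_{k+1}(\pi_\#^{**}y)=\sup_\pi g_{k+1}(\pi_\#^{**}y).\tag{6}$$

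If $\beta<\alpha$, apply (6) to $y=\iota_\#z$, where $\iota:L_l\to L_{\beta+1}$ is injective and admissible. For fine $\pi$ the map $\pi^+\iota$ is injective, so $g_{k+1}(\pi_\#^{**}y)=g_l(z)$ by Lemma 2.2. This proves (5) for $\beta+1$ and completes the induction.

For $\beta=\alpha$, relation (6) is (4) for $g$. For a general $f$, apply it to $g=d_{\operatorname{epi}f}(\cdot,r)$ with $r\in\mathbb R$. It says that $f_{\alpha+1}(y)\le r$ if and only if $f_{k+1}(\pi_\#^{**}y)\le r$ for all $\pi$. ∎

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, if $(F_k)$ holds for all finite $k$, then $(F_{\alpha+1})$ holds.*

*Proof.* By (4),
$$(f+g)_{\alpha+1}(y)=\sup_\pi\,(f_{k+1}+g_{k+1})(\pi_\#^{**}y)\le f_{\alpha+1}(y)+g_{\alpha+1}(y).\qquad∎$$

### 2.3. Two special cases

Let $v(x,N)$ be the supremum of $\sum_i|x(I_i)|$ over all families of at most $N$ disjoint intervals. The spaces $J$ and $V$ are defined by the norms
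$$\|x\|_J^2=\sup\sum_ix(I_i)^2,\qquad \|x\|_V^2=\sum_{n\ge0}4^{-n}v(x,4^n)^2,$$
where the supremum runs over all finite families of disjoint intervals. The first is the James space, written in its summing basis.

Under a nondecreasing map, disjoint intervals have disjoint intervals as preimages. So all the maps $\theta_\#$ are contractions for both norms. Both norms also satisfy
$$v(x,N)\le2\sqrt N\,\|x\|.\tag{7}$$

**Lemma 2.3.** *The spaces $J$ and $V$ are of James type.*

*Proof.* Let $\mathcal U$ be the space of functionals on $c_{00}(L)$ that are bounded for the norm $v(\cdot,1)$. We first show that $\mathcal U$ lies in the closed span of the interval functionals.

For $t_1<t_2<\cdots$, the finite sums $x=\sum_i\pm(e_{t_{i+1}}-e_{t_i})$ satisfy $v(x,1)\le2$. So, for $\varphi\in\mathcal U$, the function $u(t)=\varphi(e_t)$ has bounded variation. It therefore suffices to treat a nondecreasing $u:L\to[0,1]$. Put $I_i=\{t:(i-1)/N<u(t)\le i/N\}$. Summation by parts on each $I_i$, followed by (7), gives
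$$\Big|\varphi(x)-\sum_{i=1}^N\frac{i-1}N\,x(I_i)\Big|\le\frac{v(x,N)}N\le\frac{2\|x\|}{\sqrt N}.$$

It remains to see that $\mathcal U$ is dense in the dual. For $V$, embed $c_{00}(L)$ diagonally into the $\ell_2$-sum of the spaces $(c_{00}(L),2^{-n}v(\cdot,4^n))$. By the Hahn–Banach theorem, every element of $V(L)^*$ is then a norm convergent sum of elements of $\mathcal U$.

For $J$, suppose that a unit vector $y\in J(L)^{**}$ annihilates $\mathcal U$. Take a unit functional $\varphi$ with $\langle y,\varphi\rangle>1/2$. By the theorems of Goldstine and Mazur, the convex set $\{x\in c_{00}(L):\|x\|\le1,\ \varphi(x)>1/2\}$ contains vectors with $v(x,1)$ arbitrarily small. Choose $x^1,x^2,\dots$ in it with
$$v(x^n,1)^2\sum_{i<n}|\operatorname{supp}x^i|\le4^{-n}.$$
Given disjoint intervals $I_j$, put $a^n=(x^n(I_j))_j\in\ell_2$. The part of $a^n$ on the supports of $a^1,\dots,a^{n-1}$ has norm at most $2^{-n}$. The remaining parts are disjointly supported and have norms at most $1$. Hence $n/2\le\|x^1+\dots+x^n\|\le\sqrt n+1$ for all $n$, a contradiction. ∎

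**Lemma 2.4.** *The space $J$ satisfies $(H_{\omega^2})$, and $L_{\omega^2}$ contains an order-isomorphic copy of $\mathbb Q$.*

*Proof.* Write $\omega^*$ for the reverse of $\omega$. Suppose that $L$ is a finite ordered sum of singletons and of copies of $\omega$ and $\omega^*$. Then $J(L)$ is the direct sum of a finite dimensional space and of one copy of $J$ for each infinite summand. Also, $L^+\setminus L$ has one point for each infinite summand. Since $\dim(J^{**}/J)=1$, it follows that $J(L)^{**}=J(L^+)$.

Finitely many applications of $L\mapsto L^+$ add only finitely many points to such an $L$. After $\omega$ applications, a copy of $\omega^*$ has been inserted after each summand $\omega$, and a copy of $\omega$ before each summand $\omega^*$. So every $L_\beta$ with $\beta<\omega^2$ has the form above, which proves $(H_{\omega^2})$.

Finally, $L_\omega$ has type $\omega+\omega^*$. In $\omega$ further steps, each adjacent pair $\omega+\omega^*$ becomes $(\omega+\omega^*)+(\omega+\omega^*)$. Mark the last point of the first new pair, and repeat the procedure in both new pairs. The marked points are ordered like the dyadic rationals in $(0,1)$. ∎

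**Lemma 2.5.** *One has $V(L)^{**}=V(L^+)$ for every $L$. Thus $V$ satisfies $(H_\alpha)$ for all $\alpha$, and $\dim(V^{**}/V)=1$.*

*Proof.* Let $y\in V(L)^{**}$ and define $v(y,N)$ by the same formula as before. Since $v(y_{\mathcal P},N)\uparrow v(y,N)$, relation (2) shows that the formula for the norm, and hence (7), holds on $V(L)^{**}$.

Fix $\varepsilon>0$. By (7), the values of $y$ on any infinite sequence of disjoint intervals tend to $0$. So $A\mapsto y(A)$ has one-sided limits on $\Omega$. As $\Omega$ is compact in the order topology, it splits into finitely many intervals $\Omega^0<\dots<\Omega^k$ on each of which this function oscillates by at most $\varepsilon$.

Choose $A^i\in\Omega^i$ with $A^0=\emptyset$. For $i\ge1$, let $t_i\in L^+$ correspond under (3) to $\Omega^i\cup\dots\cup\Omega^k$, and put
$$z=\sum_{i=1}^ky(A^i\setminus A^{i-1})\,e_{t_i}.$$
Then $z(A)=y(A^i)$ for $A\in\Omega^i$. It follows that $v(z,N)\le v(y,N)$ and
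$$v(y-z,N)\le\min\{2N\varepsilon,\ 2v(y,N)\}.$$
By dominated convergence, $\|y-z\|\to0$ as $\varepsilon\to0$. ∎

## 3. Formulae Which Fail at a Prescribed Order

### 3.1. Sums of two indicator functions

The next statement reduces the construction of examples to the construction of chains.

**Theorem 3.1.** *Let the separable Banach space $Z$ contain a chain of order $\alpha$, and put $D=Z\times\{0\}$. There is a bounded closed convex set $C\subseteq Z\times\mathbb R$ meeting $D$ such that $\rho(\delta_C,\delta_D)=\alpha$. If $\alpha\ge2$, it can be chosen so that $\delta_C$ and $\delta_D$ satisfy $(RC)$.*

*Proof.* Let $(K^n)$ be the chain and $K$ its intersection. Put
$$C=\overline{\operatorname{co}}\bigcup_n\big(K^n\times\{1/n\}\big).$$
For $(z,t)\in C$ one has $d_{K^n}(z)\le n\,t\operatorname{diam}(K^1)$, as one checks on the generators. By Lemma 1.1(b),
$$C_\beta\cap D_\beta=\Big(\bigcap_nK^n_\beta\Big)\times\{0\}\quad\text{for all }\beta\ge0,\tag{8}$$
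where the inclusion "$\supseteq$" follows by letting $n\to\infty$ in $(z,1/n)\in C_\beta$. Together with Lemma 1.2 this gives $\rho(\delta_C,\delta_D)=\alpha$.

When $\alpha\ge2$ we first modify the chain. Take $w\in\bigcap_nK^n_\alpha\setminus K_\alpha$ and $0<\varepsilon<d(w,K_\alpha)$. Let $U$ be a compact symmetric convex set with dense span, contained in the ball of radius $\varepsilon$. Put
$$\tilde K=K+U,\qquad \tilde K^n=\overline{\operatorname{co}}(\tilde K\cup K^n).$$
By Lemma 1.1(c) and (1), $\bigcap_n\tilde K^n_\beta=\tilde K_\beta$ for all successors $\beta<\alpha$. The case $\beta=1$ shows that $\bigcap_n\tilde K^n=\tilde K$. Since $d_K\le\varepsilon$ on $\tilde K$, we have $w\notin\tilde K_\alpha$. So the new chain also has order $\alpha$, and we build $C$ from it.

Because $\bigcap_nK^n_1=K_1$, one has $\sigma_{K^n}(z^*)\downarrow\sigma_K(z^*)$ for each $z^*\in Z^*$. Moreover $\sigma_U(z^*)>0$ for $z^*\ne0$. Hence, for each $z^*$, we have $\sigma_{\tilde K^n}(z^*)=\sigma_{\tilde K}(z^*)$ for all large $n$. It follows that
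$$\sigma_C(z^*,-\mu)=\sup_n\{\sigma_{\tilde K^n}(z^*)-\mu/n\}\ge\sigma_{\tilde K}(z^*),$$
with equality for large $\mu$. Therefore
$$\operatorname{epi}\sigma_C+\operatorname{epi}\sigma_D=\{(z^*,\mu,r):\sigma_{\tilde K}(z^*)\le r\},$$
and this set is $w^*$-closed. ∎

### 3.2. Finite orders

**Theorem 3.2.** *Each of the spaces $J$ and $V$ contains a chain of order $k+1$ for every integer $k\ge0$.*

*Proof.* Let $E$ be either space. Let $G^k$ consist of $0$ and the alternating sums $e_r-e_{r-1}+\dots\pm e_1$ with $r\le k$. Every $y\in G^k[L]$ satisfies $\sum_t|y(\{t\})|\le k$, and $0\le y(F)\le1$ for each final segment $F$ of $L$. Put
$$K=G^k[\mathbb N],\qquad A^n=G^{k+1}[\{n,n+1,\dots\}],\qquad K^n=\overline{\operatorname{co}}(K\cup A^n).$$
The coordinates separate the points of $E$, because $x(I)=\lim_mx(I\cap[1,m])$. So $\bigcap_nA^n=\{0\}$.

Let $1\le j\le k$ and $y\in\bigcap_nA^n_j$. By Lemma 2.1, $y\in G^{k+1}[L_j]$. Its coordinates on $\mathbb N$ vanish, so it is a combination of $e_{p_1},\dots,e_{p_j}$. It is determined by the $j$ numbers $y(\{p_i,\dots,p_1\})\in[0,1]$. The vertices of the cube $[0,1]^j$ correspond to alternating sums with at most $j$ terms. Hence $y\in G^k[L_j]=K_j$.

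By (1), $\bigcap_nK^n_j=K_j$ for $1\le j\le k$. This gives $\bigcap_nK^n=K$ when $k\ge1$. For $k=0$ the same equality follows from $\bigcap_nA^n=\{0\}$.

Now let $w=e_{p_1}-e_{p_2}+\dots\pm e_{p_{k+1}}$. By Lemma 2.1 it belongs to $A^1_{k+1}$, but not to $K_{k+1}$. The operator induced by $t\mapsto\max\{t,n\}$ maps $A^1$ into $A^n$, and its extension fixes each $e_{p_i}$. So $w\in K^n_{k+1}$ for all $n$. ∎

### 3.3. Orders beyond $\omega^2$

We shall transport chains from $c_0$ to $J$ in such a way that their order $\alpha$ becomes exactly $\omega^2+\alpha$. This requires chains of a special form, which the next lemma provides. Denote by $B^+$ the positive part of the unit ball of $c_0$.

**Lemma 3.1.** *For every countable successor $\alpha$ there is a chain of order $\alpha$ in $B^+$ with intersection $\{0\}$.*

*Proof.* By an *$\alpha$-chain* we mean a chain $(M^n)$ of order $\alpha$ in the positive part of the unit ball of a separable Banach lattice, such that $\bigcap_nM^n=\{0\}$ and $\bigcap_nM^n_\alpha$ contains a unit vector. We construct $\alpha$-chains by induction and then move them into $c_0$. For $\alpha=1$, take the sets $\overline{\operatorname{co}}(\{0\}\cup\{e_1+\dots+e_m:m\ge n\})$ in $c_0$.

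*Step 1: the construction.* Let $\alpha=\gamma+1$ with $\gamma\ge1$. We need successors $\alpha_1\le\alpha_2\le\cdots$ with supremum $\gamma$, and $\alpha_j$-chains $(M^{j,m})_m$ in a single lattice $W$. We also need unit vectors $y^j\in\bigcap_mM^{j,m}_{\alpha_j}$ and a unit functional $\varphi\in(W_\gamma)^*$ with $\varphi(y^j)=1$ for all $j$.

If $\gamma$ is a successor, use the same $\gamma$-chain and the same vector for all $j$. If $\gamma$ is a limit, choose $\alpha_j\uparrow\gamma$ and let $W$ be the $\ell_1$-sum of the lattices already constructed. By Lemma 1.1(a), $\|\sum a_jy^j\|=\sum|a_j|$ for finite sums, so $\varphi$ exists.

Let $Z=c_0(W)$, with coordinate maps $P^k:Z\to W$. For $j\le m$, let $u^{j,m}y\in Z$ have the entry $y$ in the places $j,\dots,m$ and $0$ elsewhere. Put
$$M^n=\overline{\operatorname{co}}\bigcup_{n\le j\le m}u^{j,m}M^{j,m}.$$
Since $P^k$ vanishes on $M^n$ for $k<n$, these sets intersect in $\{0\}$.

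*Step 2: failure at $\gamma+1$.* Let $x^j\in M^j_{\alpha_j}$ be a weak* cluster point of $(u^{j,m}y^j)_m$. Then $P^kx^j=y^j$ for $k\ge j$. A weak* cluster point $\psi\in(Z_\gamma)^*$ of $(\varphi\circ P^k)_k$ therefore satisfies $\|\psi\|\le1$ and $\psi(x^j)=1$ for all $j$. So any weak* cluster point of $(x^j)$ in $Z_{\gamma+1}$ is a unit vector of $\bigcap_nM^n_{\gamma+1}$.

*Step 3: no earlier failure.* By Lemma 1.1(a), the coordinate copies of $W_\beta$ in $Z_\beta$ span an isometric copy of $c_0(W_\beta)$. Its weak* closure in $Z_{\beta+1}$ is its bidual $\ell_\infty(W_{\beta+1})$, with coordinates $P^k$. We claim that
$$M^n_\beta\subseteq c_0(W_\beta)\qquad\text{whenever }\beta<\alpha_n.\tag{9}$$
Fix $n$ and argue by induction on $\beta$. The case $\beta=0$ and the limit steps are clear. Let $\beta$ be a successor and $x\in M^n_\beta$. The induction hypothesis gives $x\in\ell_\infty(W_\beta)$, so we have to show that $\|P^kx\|\to0$.

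For $l>k\ge n$ put $A^{k,l}=\overline{\operatorname{co}}\bigcup_{n\le j\le k}M^{j,l}$. If $n\le k_1<l_1\le k_2<l_2\le\dots\le k_r<l_r$, then
$$\sum_{i=1}^rd\big(P^{k_i}z,A^{k_i,l_i}\big)\le1\qquad\text{for }z\in M^n.\tag{10}$$
Indeed, for a generator $z=u^{j,m}y$ the $i$-th term vanishes unless $k_i\le m<l_i$. So at most one term is nonzero, and that term is at most $1$. By Lemma 1.1(b), inequality (10) persists at order $\beta$.

Since $\beta<\alpha_j$ for $j\ge n$, relation (1) gives $d(P^kx,A^{k,l}_\beta)\to\|P^kx\|$ as $l\to\infty$. If $\|P^kx\|>\varepsilon$ held for infinitely many $k$, we could choose $k_1,l_1,k_2,l_2,\dots$ successively so that every term in (10) exceeds $\varepsilon$ at $x$. This is impossible, and (9) follows.

Now let $\beta<\gamma$ and choose $n$ with $\beta<\alpha_n$. By (9), each element of $\bigcap_mM^m_{\beta+1}$ lies in $\ell_\infty(W_{\beta+1})$. All its coordinates vanish, so it is $0$. Thus $(M^n)$ is an $\alpha$-chain.

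*Step 4: passage to $c_0$.* For finite $\alpha$ the lattice $Z$ is $c_0$ itself, up to relabelling the coordinates.

Let $\alpha$ be infinite. A weak* dense sequence in the positive part of the dual unit ball defines a positive isomorphic embedding $T:Z\to\ell_\infty$ with $\|T\|\le1$. Let $\tilde M^n$ be the closure of
$$\{x\in c_0:\ 0\le x\le Ty\text{ for some }y\in M^n\}.$$
Lemma 1.3, with $S=\{(x,y)\in c_0\times M^1:0\le x\le Ty\}$, gives $\bigcap_n\tilde M^n_\beta=\{0\}$ for all successors $\beta<\alpha$. By truncation, $TM^n\subseteq\tilde M^n_1$. Hence $TM^n_\alpha\subseteq\tilde M^n_{1+\alpha}=\tilde M^n_\alpha$, and so $\bigcap_n\tilde M^n_\alpha\ne\{0\}$. ∎

Let $\mathbb D$ be the set of dyadic rationals in $(0,1]$. For $m\ge1$ and $y\in c_0$, define on $[0,1]$
$$h^m(t)=2^{-m}d(4^mt,\mathbb Z),\qquad F^y=\sum_my(m)h^m.$$
The operators $R^N:c_0\to c_{00}(\mathbb D)$ record the increments of $F^y$ on a grid:
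$$R^Ny=\sum_{i=1}^{2^N}\Big(F^y\big(i2^{-N}\big)-F^y\big((i-1)2^{-N}\big)\Big)e_{i2^{-N}}.$$

The point of part (a) below is that each term may be placed in $L$ by a different map.

**Lemma 3.2.** (a) *Let $y^1,\dots,y^r\in B^+$, let $\theta^i:\mathbb D\to L$ be nondecreasing, $N_i\in\mathbb N$, and let $\lambda_i\ge0$ have sum $1$. Then*
$$\Big\|\sum_i\lambda_i\theta^i_\#R^{N_i}y^i\Big\|_{J(L)}^2\le16\,\Big\|\sum_i\lambda_iy^i\Big\|_\infty.$$

(b) *The operators $R^N$ converge pointwise to an isomorphic embedding $R:c_0\to J(\mathbb D)$.*

*Proof.* (a) Denote the vector on the left by $x$, and put $\eta=\|\sum_i\lambda_iy^i\|_\infty$. Fix disjoint intervals $I_j$ of $L$. The number $(\theta^i_\#R^{N_i}y^i)(I_j)$ is the increment of $F^{y^i}$ over an interval of some length $s_{ij}\ge0$, and $\sum_js_{ij}\le1$. Put $s_j=\sum_i\lambda_is_{ij}$.

An increment of $h^m$ over a length $s$ has modulus at most $\min\{2^{-m},2^ms\}$. Hence
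$$|x(I_j)|\le\sum_m\sum_i\lambda_iy^i(m)\min\{2^{-m},2^ms_{ij}\}\le\sum_m\min\{2^{-m}\eta,\,2^ms_j\}\le4\sqrt{\eta s_j}.$$
The last step splits the sum into two geometric series at the place where the two terms of the minimum cross. Squaring and using $\sum_js_j\le1$ gives (a).

(b) By (a) the operators $R^N$ are uniformly bounded. For $N'\ge N$, the vector $z=R^Ne_m-R^{N'}e_m$ satisfies $\sum_t|z(t)|\le2^{m+1}$ and $v(z,1)\le2^{m+1-N}$. Since $\|z\|_J^2\le v(z,1)\sum_t|z(t)|$, the sequence $(R^Ne_m)_N$ converges. So the pointwise limit $R$ exists on $c_0$.

Divide $(0,1]$ into $2\cdot4^m$ equal intervals $I_i$, each closed on the right. The alternating sum of the increments of $h^l$ over them equals $2^m$ for $l=m$. It is $0$ for $l>m$, because $h^l$ vanishes at the endpoints. It is also $0$ for $l<m$, because the terms cancel in pairs. Thus
$$2^m|y(m)|=\Big|\sum_i(-1)^{i+1}(Ry)(I_i\cap\mathbb D)\Big|\le\sqrt{2\cdot4^m}\,\|Ry\|,$$
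and $\|y\|_\infty\le\sqrt2\,\|Ry\|$. ∎

**Theorem 3.3.** *For every countable successor $\alpha\ge2$, the space $J$ contains a chain of order $\omega^2+\alpha$.*

*Proof.* Take the chain $(M^n)$ of order $\alpha$ from Lemma 3.1, and put
$$G^n=\{R^Ny:\ y\in M^n,\ N\in\mathbb N\},\qquad K^n=G^n[\mathbb N]\subseteq J.$$
The sets $K^n$ decrease and contain $0$, and they are bounded by Lemma 3.2(a). Write $L=L_{\omega^2}$. By Lemmas 2.4 and 2.1,
$$J_{\omega^2}=J(L),\qquad K^n_{\omega^2}=G^n[L].$$

By Lemma 2.4 we may regard $\mathbb D$ as a subset of $L$. Then $RM^n\subseteq G^n[L]$, so $RM^n_\alpha\subseteq K^n_{\omega^2+\alpha}$. The extension of $R$ is injective, and therefore $\bigcap_nK^n_{\omega^2+\alpha}\ne\{0\}$.

Let $S\subseteq J(L)\times c_0$ be the convex hull of all pairs $(\theta_\#R^Ny,y)$ with $y\in B^+$, $N\in\mathbb N$ and $\theta:\mathbb D\to L$ nondecreasing. By Lemma 3.2(a), Lemma 1.3 applies to $S$ and to the chains $(G^n[L])$ and $(M^n)$. It gives
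$$\bigcap_nK^n_{\omega^2+\beta}=\{0\}\qquad\text{for all successors }\beta<\alpha.$$
As $\alpha\ge2$, this includes $\beta=1$. So the intersection is also $\{0\}$ at every order up to $\omega^2$, including $0$. ∎

## 4. The Orders of First Failure

We can now answer the question from the introduction for both spaces. Each of them is separable. Each is also isomorphic to its product with $\mathbb R$, since $E=E(\{2,3,\dots\})\oplus\mathbb Re_1$. So Theorem 3.1 produces examples in the space itself.

**Theorem 4.1.** *For a countable ordinal $\alpha$ the following statements are equivalent.*

(i) *There are $f,g\in\Gamma(J)$ with intersecting domains and $\rho(f,g)=\alpha$.*

(ii) *Either $1\le\alpha<\omega$, or $\alpha$ is a successor and $\alpha\ge\omega^2+2$.*

*In this case $f$ and $g$ can be taken to be the indicator functions of a bounded closed convex set and of a closed hyperplane. If $\alpha\ge2$, they can moreover be taken to satisfy $(RC)$.*

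*Proof.* Assume (i). By Lemma 1.2, $\alpha$ is a successor. If it is infinite, then $(F_k)$ holds for all finite $k$. Lemmas 2.3 and 2.4 and Corollary 2.1 then give $(F_{\omega^2+1})$, so $\alpha\ge\omega^2+2$.

Conversely, every countable successor from $\omega^2+2$ on has the form $\omega^2+\beta$ with a countable successor $\beta\ge2$. So under (ii), Theorems 3.2 and 3.3 provide a chain of order $\alpha$ in $J$, and Theorem 3.1 gives the remaining assertions. ∎

**Theorem 4.2.** *Let $f,g\in\Gamma(V)$ have intersecting domains. If $(F_k)$ holds for all finite $k$, then $(F_\alpha)$ holds for every ordinal $\alpha$. The values of $\rho$ in the nonreflexive space $V$ are exactly the positive integers, and each of them except $1$ is attained under $(RC)$.*

*Proof.* The first assertion follows from Lemmas 2.3 and 2.5 and Corollary 2.1. The second then follows from Theorems 3.1 and 3.2. ∎

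**Remark 4.1.** By [2, Theorem 2.8], condition $(RC)$ excludes the value $\rho=1$. The two theorems show that it excludes no other countable value in $J$ or $V$. In particular, it does not guarantee the formula for the fourth conjugates.

**Remark 4.2.** The same gap appears for the iterates $(\sup_tf^t)_\alpha=\sup_tf^t_\alpha$ of the supremum formula in [2, Theorem 4.2]. Let $(f^t)$ be an arbitrary family in $\Gamma(E)$ with proper supremum. Interchanging the suprema in (4) shows that validity at all finite orders implies validity up to $\omega^2+1$ when $E=J$, and at all ordinals when $E=V$. By (8), every order in Theorems 4.1 and 4.2 is the order of first failure for a sequence of indicator functions $\delta_{K^n}$.

**Remark 4.3.** The first order after the gap is attained by a simple chain:
$$K^n=\{x\in J:\ \|x\|\le1\text{ and }|x(I)|\le1/n\text{ for every interval }I\}.$$
Indeed, $K^n=G[\mathbb N]$ with $G=K^n\cap c_{00}(\mathbb N)$, by (2). By Lemma 2.1, the elements of $K^n_{\omega^2+1}$ are bounded by $1/n$ on all intervals of $L_{\omega^2}$. Hence $\bigcap_nK^n_{\omega^2+1}=\{0\}$ by Lemma 2.3.

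On the other hand, let $M^n$ consist of the elements of $B^+$ supported in $[n,\infty)$. For $y\in M^n$ one has $\|R^Ny\|\le4$ and $0\le F^y\le2^{-n}$, so $\frac14RM^n\subseteq K^n_{\omega^2}$. The characteristic function of $[n,\infty)$ belongs to $M^n_1$, and these functions are not weakly null in $\ell_\infty$. Thus $\bigcap_nM^n_2\ne\{0\}$, and the chain $(K^n)$ has order $\omega^2+2$.
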